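# Learning and Fairness in Energy Harvesting: Maximin Bandits Are as Hard as Uniform Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** A source that charges sensor nodes wirelessly has to learn which channel serves the poorest node best. We determine what this fairness requirement costs. The harvest on a channel is modeled as a sum of independent bounded factors with unknown laws, each of which may affect the nodes jointly in any prescribed way. For every such model and every horizon, we express the minimax regret through the Rademacher complexities of the channels, up to universal constants. An Upper Confidence Bound (UCB) algorithm attains it without knowing how the nodes depend on each other. The lower bound rests on a statistical theorem: estimating the smallest mean is as hard as estimating all the means simultaneously. We also show that every function class, on every finite design, has a subclass whose optimal value cannot be estimated to better than a constant times the empirical Rademacher complexity of the class. No logarithmic factor is lost and no entropy or regularity condition is imposed.

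**Index Terms.** Multi-Armed Bandits, Energy Harvesting, Fairness, Rademacher Complexity, Minimax Lower Bounds

## I. Introduction

A dedicated radio frequency source can keep a sensor network running by charging its nodes over the air. What a node collects is random and varies with the channel used. The network is only as durable as its poorest node, so the source should look for the channel on which the smallest mean harvest is largest. Ghosh, Verma and Hanawal [1] formulated this task as the Maximin Multi-Armed Bandits (Maximin MAB) problem.

The basic question is whether fairness makes learning harder. The regret bounds stated in [1] are those of an ordinary bandit, whatever the number of nodes. Their proof, however, bounds the probability that some node is underestimated by a product over nodes, although this event is a union. We will see that no policy satisfies such a bound for all networks. Counting nodes does not answer the question either. Nodes share propagation paths, obstacles and weather, and a million nodes that fluctuate together are no harder to serve than one.

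The source can always estimate the mean harvest of every node, at the cost of uniform convergence. But it needs only one number per channel, and an optimal value can sometimes be estimated long before the means behind it [5]–[7]. Standard lower bounds do not exclude such a shortcut. A two-point argument sees only the noise of one node. Under a high-dimensional product prior, the smallest mean is often concentrated, and can then be guessed without any data.

We prove that in the worst case there is no shortcut. Our contributions are as follows:

- In Section II, we set up a model that includes independent nodes, nodes with shared paths, and nodes that respond arbitrarily to a common environment.
- In Section III, we give an algorithm named Split UCB and a matching regret lower bound for every model and horizon. We also state the estimation theorems behind the lower bound, which are our main technical results.
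- In Section IV, we evaluate the regret for several networks and characterize those in which fairness costs only a constant factor.

**Related Work:** Maximin identification and testing of the lowest mean are studied in [2], [3], with one coordinate sampled at a time and lower bounds aimed at vanishing error probability. Bandits with concave rewards [4] allow time sharing between arms, which is a different benchmark.

The closest lower bounds for general classes come from property testing. Blais, Ferreira Pinto and Harms [8] show that testing certain classes of VC dimension $d$ needs order $d/\log d$ samples. Gollakota, Klivans and Kothari [9] tie testable learning to Rademacher complexity, with a quadratic gap between their sample bounds. Both concern a given Boolean class, whereas we allow real values and pass to a subclass. For Gaussian noise, Koltchinskii and Zhilova [10] prove lower bounds for worst-case smooth functionals in the Euclidean model, and Bahmani [11] studies the ordered means of a correlated vector.

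Several ingredients are borrowed. Our index combines the double estimator [12] with the bonus of MOSS [13]. Random subclasses that are hard to test go back to [14]. Our thinning argument is a multilevel form of soft covering [15], [16], analyzed through hypercontractivity [17]. The use of log-concave conditional laws in a softmax coupling with a Gaussian follows Hua, Song and Tudose [18]. We use the majorizing measure theorem [20] and the Bernoulli theorem [21] as black boxes.

## II. Problem Setting

A source charges $p\ge1$ nodes over $m\ge2$ channels for $n$ rounds. In each round it selects one channel and observes the vector in $\mathbb R^p$ of energies harvested, net of consumption. These vectors are independent, and identically distributed on each channel. Node $j$ has unknown mean $\mu_{ij}\in[0,1]$ on channel $i$. Put
$$v_i=\min_j\mu_{ij},\qquad v^*=\max_i v_i,\qquad \Delta_i=v^*-v_i .$$
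If channel $i$ is used $T_i(n)$ times, the regret of [1] is
$$\mathcal R_n=\sum_{i}\Delta_i\,\mathbb E\,T_i(n).$$

A *structure* is a list $\mathcal K=(K_1,\dots,K_M)$ of nonempty compact subsets of $\mathbb R^p$. A harvest vector has this structure if
$$X=a+U_1+\dots+U_M ,$$
where the *baseline* $a\in\mathbb R^p$ is deterministic and the *factors* $U_l\in K_l$ are independent. The baseline and the laws of the factors are unknown. Three cases show the range of the model.

- *Independent nodes.* Here $K_l=[0,1]e_l$ for $l\in[p]$. This includes the Bernoulli harvests simulated in [1].
- *Shared paths.* Here $K_l$ is the segment from $0$ to the $l$-th column of a gain matrix $A$.
- *Common environment.* Here $M=1$, and node $j$ harvests $a_j+f_j(\omega)$ for a random state $\omega$ of unknown law. Any finite class of bounded functions can occur.

Let $\varepsilon$ denote independent uniform signs, and put $K_l'=\frac12(K_l-K_l)$. The *Rademacher complexity* and the *noise level* of a structure are
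$$B(s)=\max_{d_{lr}\in K_l'}\ \mathbb E\Big\|\sum_{l=1}^M\sum_{r=1}^s\varepsilon_{lr}d_{lr}\Big\|_\infty,\qquad \sigma^2=\max_{j}\sum_{l=1}^M\max_{d\in K_l'}d_j^2,$$
with $B(0)=0$. Each channel $i$ has its own structure, with complexity $B_i$ and noise level $\sigma_i$. Define
$$\Psi_n=\max\Big\{\sum_i B_i(n_i):\ n_i\in\mathbb Z_{\ge0},\ \sum_i n_i\le n\Big\}.$$

An *instance* assigns to each channel a law with its structure and with means in $[0,1]$. The minimax regret over instances is denoted by $\mathcal R_n^*$. We write $\asymp$ for equality up to universal constant factors, and $c$ for a positive universal constant.

## III. Algorithm

The smallest empirical mean is biased downwards, which is the wrong direction for an optimistic algorithm. Split UCB therefore names the poorest node on one batch of rounds and measures that node on a fresh batch. The resulting bias is upwards, so a bonus for a single node is enough.

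Let $\nu_i=n\sigma_i^2/\sum_k\sigma_k^2$, with $\nu_i=0$ if $\sigma_i=0$. Write $\log^+z=\log\max(z,1)$ and
$$\phi_i(s)=\sigma_i\sqrt{2\log^+(\nu_i/s)/s}.$$

A *phase of size $s$* on channel $i$ lasts $2s$ rounds. Let $\hat\jmath$ be a node with the smallest average in the first $s$ rounds, and let $\hat v$ be its average in the last $s$ rounds. At the end of the phase, the index of the channel becomes $\mathrm{UCB}_i(s)=\hat v+\phi_i(s)$.

> **Split UCB**
> 1. **Input:** $n,\sigma_1,\dots,\sigma_m$.
> 2. Run a phase of size $1$ on every channel.
> 3. **Repeat:** select a channel with the largest index, and run on it a phase twice as large as its previous one.
> 4. Stop as soon as $n$ rounds have been used.

The algorithm knows nothing about the structures beyond their noise levels.

### A. Regret Analysis

**Theorem 1.** *On every instance, Split UCB has regret $\mathcal R_n\le 2m+250\,\Psi_n$.*

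**Theorem 2.** *For all $m\ge2$, $p$, $n$ and all structures, every policy has regret $\mathcal R_n\ge c\min\{n,\,m+\Psi_n\}$ on some instance, even if it knows the structures.*

Since the regret never exceeds $n$, the two theorems give
$$\mathcal R_n^*\asymp\min\{n,\ m+\Psi_n\}.\tag{1}$$

The reason for the lower bound is that one minimum is as hard to estimate as the whole mean vector.

**Theorem 3.** *Fix a structure and $s\ge1$. Let $\bar X$ be the average of $s$ independent harvest vectors with mean $\mu$, and let $\hat v$ range over all estimators based on these vectors. With suprema over all laws that have the structure,*
$$c\,\frac{B(s)}s\ \le\ \inf_{\hat v}\sup\ \mathbb E\big|\hat v-\min_j\mu_j\big|\ \le\ \sup\ \mathbb E\|\bar X-\mu\|_\infty\ \le\ \frac{2B(s)}s .$$
*The lower bound already holds for one suitable baseline, known to the estimator.*

The same lower bound holds for each design separately. We state it in the language of supervised learning.

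**Theorem 4.** *Let $\mathcal F$ be a nonempty finite class of real functions on $[s]$. Consider examples $(r,y)$ with $r$ uniform on $[s]$ and $y\in\{-1,1\}$. There is a nonempty $\mathcal F'\subseteq\mathcal F$ such that every estimator of $\max_{f\in\mathcal F'}\mathbb E[yf(r)]$ from $s$ independent examples has expected absolute error at least*
$$c\ \mathbb E\max_{f\in\mathcal F}\Big|\frac1s\sum_{r=1}^s\varepsilon_rf(r)\Big|$$
*for some conditional law of $y$ given $r$.*

Passing to a subclass is necessary. For the class of all sign functions the Rademacher average equals $1$. Yet the optimal value is the $\ell_1$ distance of the law of $(r,y)$ from uniform, which can be estimated with error tending to $0$ [6].

The proofs are in the Appendix, and the lower bounds follow one plan. Draw an unknown parameter with independent coordinates, and look at the node it hurts most. Select a random set $S$ of nodes by thinning a chaining tree at all its scales. The data cannot detect that the parameter has been forced to hurt a node of $S$. Without this forcing, no node of $S$ should be hurt much, because thinning divides the chaining bound by a large constant.

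The obstacle is that chaining measures Gaussian complexity, which can exceed Rademacher complexity by an unbounded factor. For example, if $p$ nodes receive independent signs, then for large $p$ one of any $p^{0.01}$ of them is still almost certain to receive the worst possible value. Lemma 4 removes this obstacle. By a fixed point argument, it builds a bounded product prior whose coordinates have different sparsities. Under this prior, both the chaining bound and the actual maximum have the order of the Rademacher complexity.

## IV. Examples

Let all channels have the same structure, let $n\ge m$, and put $s=\lfloor n/m\rfloor$. Since $B$ is nondecreasing and subadditive, $mB(s)\le\Psi_n\le3mB(s)$. Hence
$$\mathcal R_n^*\asymp\min\{n,\ m+mB(\lfloor n/m\rfloor)\}.\tag{2}$$

**Regret v/s number of nodes:** For independent nodes, $B(s)\asymp\min\{s,\sqrt{s\log 2p}\}$. At any horizon the regret is therefore linear once $p$ is large enough, so the bounds stated in [1] cannot hold for all $p$. This special case also follows from the classical device of hiding one poor node among $p$.

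**Regret v/s gain matrix:** For shared paths, with $g$ a standard Gaussian vector,
$$B(s)\asymp\inf_{A=A'+A''}\Big\{s\max_j\sum_l|A'_{jl}|+\sqrt s\ \mathbb E\|A''g\|_\infty\Big\}.$$
The upper bound follows from the triangle inequality and comparison of signs with Gaussians. For the lower bound, apply Lemma 1(c) to $0$ and the rows of $A$, each entry repeated $s$ times. Then subtract the decomposition of $0$ and average over the repetitions.

For instance, let $A$ be diagonal with entries $(\log(j+2))^{-\alpha}$, where $0<\alpha<1/2$, and let $p\ge2^n$. Placing the rows $j>2^s$ in $A'$ gives $B(s)=O(s^{1-\alpha})$. This is tight for $s\le n$, since with constant probability one of the first $2^s$ nodes gets $s$ equal signs. So $\mathcal R_n^*\asymp m^\alpha n^{1-\alpha}$, although $\mathbb E\|Ag\|_\infty\to\infty$ as $p\to\infty$. A Gaussian approximation would give the wrong answer here.

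**Regret v/s VC dimension:** Suppose the responses to a common environment are $\{0,1\}$-valued, are not all constant, and form a class of VC dimension $d$. The standard estimate $B(s)\asymp\min\{s,\sqrt{s(d+1)}\}$ (see [23] for the upper bound) gives
$$\mathcal R_n^*\asymp\min\{n,\sqrt{mn(d+1)}\}$$
for any number of nodes.

**When fairness is free:** By (2) and Lemma 2(b),
$$\sup_{n\ge m}\frac{\mathcal R_n^*}{\sqrt{mn}}\asymp1+\sup_{s\ge1}\frac{B(s)}{\sqrt s}.$$
A family of networks thus has the $O(\sqrt{mn})$ regret of an ordinary bandit if and only if $B(s)/\sqrt s$ is uniformly bounded on it.

## V. Conclusion and Future Extensions

We found the minimax regret of Maximin MAB for every additive structure of bounded noise. In the worst case, the source pays as much to learn the poorest node's harvest as it would to learn every node's harvest. Split UCB attains this cost without being told the structure.

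The constant in our lower bounds is very small, and sharp constants remain open. It would also be useful to treat harvests that are nonlinear functions of several independent factors, and factors whose laws are known approximately. In both cases the empirical average may no longer be the right estimator.

## VI. Appendix

Throughout, $g$ is a standard Gaussian vector. A centered variable $Z$ is $\alpha$-sub-Gaussian if $\mathbb Ee^{\lambda Z}\le e^{\lambda^2\alpha^2/2}$ for all $\lambda$.

An *admissible sequence* on a finite set $J$ is a sequence of successively finer partitions $\mathcal A_k$ with $|\mathcal A_0|=1$ and $|\mathcal A_k|\le2^{2^k}$. For vectors $(w_j)_{j\in J}$, put
$$\gamma_2(w,J)=\min_{(\mathcal A_k)}\max_{j\in J}\sum_{k\ge0}2^{k/2}\operatorname{diam}A_k(j).$$
Here $A_k(j)$ is the cell containing $j$, and diameters refer to the distance $\|w_j-w_{j'}\|_2$.

**Lemma 1 (known results).** *There is a universal $L\ge1$ for which the following hold.*

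*(a) [19] In any normed space, $\mathbb E\|\sum_i\varepsilon_iw_i\|^2\le2(\mathbb E\|\sum_i\varepsilon_iw_i\|)^2$.*

*(b) [20, Chapter 2] We have $\gamma_2(w,J)\le L\,\mathbb E\max_j\langle g,w_j\rangle$. If $z$ has independent $1$-sub-Gaussian coordinates, then $\mathbb E\max_j\langle z,w_j\rangle\le L\gamma_2(w,J)$.*

*(c) [21] If $\mathbb E\max_j\langle\varepsilon,t_j\rangle\le b$, then one can write $t_j=t_j'+t_j''$ with $\max_j\|t_j'\|_1\le Lb$ and $\mathbb E\max_j\langle g,t_j''\rangle\le Lb$.*

*(d) [22] Marginals of log-concave functions are log-concave. Under a density proportional to $e^{-\|z\|_2^2/2}$ times a log-concave function, every coordinate has variance at most $1$.*

We also use three consequences of Jensen's inequality, which we call *comparison*. Let $\Phi$ be convex and let $x$ have independent symmetric coordinates.

- If all $|x_i|\le1$, then $\mathbb E\Phi(x)\le\mathbb E\Phi(\varepsilon)$.
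- If all $\mathbb E|x_i|=\alpha$, then $\mathbb E\Phi(x)\ge\mathbb E\Phi(\alpha\varepsilon)$.
- Multiplying the coordinates of $g$ by constants in $[0,1]$ does not increase $\mathbb E\Phi(g)$.

**Lemma 2.** *For every structure:*

*(a) $B$ is nondecreasing and subadditive, and $B(s)\ge\sigma\sqrt{s/2}$.*

*(b) $B(r)\le2\sqrt{r/s}\,B(s)$ for $1\le r\le s$.*

*(c) Each coordinate of $X-\mathbb EX$ is $\sigma$-sub-Gaussian, and the average of $s$ samples satisfies $\mathbb E\|\bar X-\mu\|_\infty\le2B(s)/s$.*

*Proof.* For (a), use $0\in K_l'$, the triangle inequality, and Lemma 1(a) in one coordinate.

For (b), repeat each vector of an optimal configuration for $B(r)$ exactly $k=\lfloor s/r\rfloor\ge s/(2r)$ times. A sum of $k$ signs has mean absolute value at least $\sqrt{k/2}$. Comparison gives $B(s)\ge\sqrt{k/2}\,B(r)$.

Part (c) follows from Hoeffding's lemma and from symmetrization of the $Ms$ independent factors. ∎

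**Proof of Theorem 1.** We may assume $n\ge2m$. Put $\delta=(\sum_i\sigma_i^2/n)^{1/2}$, so that $\sigma_i=\delta\sqrt{\nu_i}$ and $\sum_i\sigma_i\sqrt{\nu_i}=n\delta$. The allocation $n_i=\lceil\nu_i/2\rceil$ is feasible, so Lemma 2(a) gives $n\delta\le2\Psi_n$.

Draw the samples of all phases in advance. Sums over $s$ below run over $1,2,4,\dots$. Let $i^*$ be an optimal channel and put
$$W=\sup_s\,(v^*-\mathrm{UCB}_{i^*}(s))^+ .$$

In a phase on channel $i$ we have $\hat v\ge v_i+\zeta$, where $\zeta=\hat v-\mu_{i\hat\jmath}$ is $\sigma_i/\sqrt s$-sub-Gaussian given $\hat\jmath$. If $\sigma_i=0$, then $\zeta=0$. Otherwise, integrating the tail gives
$$\mathbb E(-\zeta-\phi_i(s))^+\le\sqrt{\frac\pi2}\,\frac{\sigma_i}{\sqrt s}\,e^{-\log^+(\nu_i/s)}=\sqrt{\frac\pi2}\,\delta\min\Big\{\sqrt{\frac{\nu_i}s},\sqrt{\frac s{\nu_i}}\Big\}.$$
Summing two geometric series yields $\mathbb EW\le9\delta$. Also, $\log z\le\frac2e\sqrt z$ gives
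$$\sum_s s\,\phi_i(s)\le\frac2{\sqrt e}\,\sigma_i\sqrt{\nu_i}\sum_{s\le\nu_i}(s/\nu_i)^{1/4}\le8\sigma_i\sqrt{\nu_i}.$$

Let $\bar X'$ and $\bar X''$ be the averages of the two halves of a phase, and let $\mu_i$ be the mean vector of the channel. Then
$$\hat v-v_i\le2\|\bar X'-\mu_i\|_\infty+\|\bar X''-\mu_i\|_\infty .$$
By Lemma 2(c),
$$\mathbb E(\mathrm{UCB}_i(s)-v_i)^+\le\phi_i(s)+6B_i(s)/s .$$

Let $C_{i,s}$ be the event that the phase of size $s$ on channel $i$ is completed. This event is decided before the phase starts, so it is independent of $\mathrm{UCB}_i(s)$.

The next phase on that channel has at most $4s$ rounds. It starts only if $C_{i,s}$ occurs and $\mathrm{UCB}_i(s)\ge v^*-W$. In that case $\Delta_i\le W+(\mathrm{UCB}_i(s)-v_i)^+$. The initial phases cost at most $2m$, so
$$\mathcal R_n\le2m+n\,\mathbb EW+\sum_{i,s}4s\,\mathbb P(C_{i,s})\Big(\phi_i(s)+\frac{6B_i(s)}s\Big)\le2m+41n\delta+24\,\mathbb E\sum_i\sum_{s\le T_i(n)}B_i(s).$$
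By Lemma 2(b), the inner sum is at most $7B_i(T_i(n))$. Therefore $\mathcal R_n\le2m+82\Psi_n+168\Psi_n$. ∎

The lower bounds use the following *sign experiment*. Fix $M,s\ge1$ and $0<\rho\le1/10$, and put $N=Ms$. The parameter is $x=(x_{lr})\in[-1,1]^N$. For each $l\in[M]$ we observe $s$ draws from $[s]\times\{+,-\}$, where $(r,\pm)$ has probability $(1\pm\rho x_{lr})/(2s)$. All draws are independent given $x$. Together they form the observation $Y$.

**Lemma 3.** *If $x$ has independent coordinates, then every event $E$ determined by $x$ satisfies*
$$\mathbb E\big[\mathbb P(E\mid Y)^2\big]\le\mathbb P(E)^{2-36\rho^2}.$$

*Proof.* For $0<\kappa\le1/2$, put $q=1/(1-\kappa)\le2$. Call a pair $(x,Y)$ *$\kappa$-weak* if $\|\mathbb E[f(x)\mid Y]\|_2\le\|f(x)\|_q$ for all bounded $f\ge0$.

This property passes to products of independent pairs. Indeed, if $Q_1,Q_2$ are the two conditional expectation operators, then
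$$\|Q_1Q_2f\|_2\le\big\|\|Q_2f\|_{L^q(x_1)}\big\|_{L^2(Y_2)}\le\big\|\|Q_2f\|_{L^2(Y_2)}\big\|_{L^q(x_1)}\le\|f\|_q ,$$
where the middle step is Minkowski's inequality.

*One coordinate.* Let $x\in[-1,1]$ have any law. Given $x$, let $Y$ be two independent Poisson counts with means $1\pm\rho x$, and call their law $P_x$. For all $x,x'$,
$$\chi^2(P_x\|P_{x'})\le\exp\big(8\rho^2/(1-\rho^2)\big)-1\le\kappa:=9\rho^2 .$$
By convexity of $\chi^2$, the density $\ell_x$ of $P_x$ with respect to the law of $Y$ satisfies $\|\ell_x-1\|_2^2\le\kappa$.

If $\mathbb Ef=1$, then $\mathbb E[f\mid Y]-1=\int(f(x)-1)(\ell_x(Y)-1)\,d\mathbb P(x)$. The inequalities of Minkowski, Pinsker and Jensen give, in turn,
$$\|\mathbb E[f\mid Y]\|_2^2\le1+\kappa\|f-1\|_1^2\le\exp\big(2\kappa\,\mathbb E[f\log f]\big)\le\|f\|_{1/(1-\kappa)}^2 .$$
So this pair is $\kappa$-weak.

*One value of $l$.* Let $f\ge0$ depend on $(x_{lr})_{r\le s}$. Let $V(k)$ be the variance of its conditional expectation given $k$ draws. This is nondecreasing in $k$.

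Take an independent Poisson number $Z$ of draws, with mean $2s$. Given $x$, the resulting counts are independent Poisson variables with means $1\pm\rho x_{lr}$, and they are sufficient for $x$. The product property gives
$$\mathbb EV(Z)\le\|f\|_{1/(1-\kappa)}^2-\|f\|_1^2 .$$
By Chebyshev's inequality $\mathbb P(Z\ge s)\ge1/2$, so $V(s)\le2\,\mathbb EV(Z)$. Hölder's inequality now gives
$$\|f\|_1^2+V(s)\le2\|f\|_{1/(1-\kappa)}^2-\|f\|_1^2\le2\|f\|_1\|f\|_{1/(1-2\kappa)}-\|f\|_1^2\le\|f\|_{1/(1-2\kappa)}^2 .$$
Thus the pair with exactly $s$ draws is $2\kappa$-weak. Take the product over $l$ and set $f=\mathbf 1_E$. ∎

In the next two lemmas, $i$ indexes the coordinates of $\mathbb R^N$. We fix $t_1,\dots,t_p\in\mathbb R^N$ and write
$$\|x\|_T=\max_j|\langle x,t_j\rangle|,\qquad b=\mathbb E\|\varepsilon\|_T .$$
We assume $b>0$. By comparison and Lemma 1(a), any $x$ with independent symmetric coordinates in $[-1,1]$ satisfies
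$$\mathbb E\|x\|_T^2\le2b^2.\tag{3}$$

**Lemma 4 (a sparse prior).** *There exist independent symmetric variables $x_i\in[-1,1]$, numbers $\alpha_i>0$, a nonempty set $J\subseteq[p]$ and vectors $(\bar t_j)_{j\in J}$ such that, for a universal constant $C_1$:*

*(i) each $x_i$ is $\alpha_i$-sub-Gaussian;*

*(ii) $\|t_j-\bar t_j\|_1\le b/256$ for all $j\in J$;*

*(iii) $\mathbb E\max_{j\in J}\sum_i\alpha_i\bar t_{ji}g_i\le C_1b$;*

*(iv) $\mathbb E\max_{j\in J}\langle x,t_j\rangle^+\ge b/32$.*

*Proof.* Add the vector $t_0=0$, and let $j$ range over $\{0,\dots,p\}$. By symmetry, $b/2\le\mathbb E\max_j\langle\varepsilon,t_j\rangle\le b$. Write $t_j=t_j'+t_j''$ as in Lemma 1(c). Let $y$ be uniform on $[-1,1]^N$ and independent of $g$. By comparison,
$$b/4\le\mathbb E\max_j\langle y,t_j\rangle\le b.\tag{4}$$

*Step 1: a fixed point.* For an array $u$ with $0\le u_{ji}\le|t'_{ji}|$, define scores and a random index $\tau$ by
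$$H_j=\langle y,t_j\rangle+\frac{\langle g,u_j\rangle}{16L},\qquad \mathbb P(\tau=j\mid y,g)=\frac{e^{\beta H_j}}{\sum_ke^{\beta H_k}},\qquad\beta=\frac{16\log(p+1)}b .$$
Every value of $\tau$ has positive probability. By dominated convergence, $\theta_{ji}=\mathbb E[g_i\mid\tau=j]$ is continuous in $u$. Brouwer's theorem therefore gives an array with
$$u_{ji}=\frac{|t'_{ji}|}{1+\theta_{ji}^+}\quad\text{for all }j,i.\tag{5}$$

Fix this array. Then $\mathbb E\langle g,u_\tau\rangle=\mathbb E\sum_i\theta_{\tau i}u_{\tau i}\le Lb$. The softmax rule satisfies $\mathbb E[H_\tau\mid y,g]\ge\max_jH_j-\beta^{-1}\log(p+1)$. Hence
$$\mathbb E\max_jH_j\le\mathbb E\langle y,t_\tau\rangle+b/8 .$$
By Jensen's inequality, the left side is at least $\mathbb E\max_j\langle y,t_j\rangle$, and also at least $\mathbb E\max_j\langle g,u_j\rangle/(16L)$. With (4), we get
$$\mathbb E\langle y,t_\tau\rangle\ge b/8,\qquad\mathbb E\max_j\langle g,u_j\rangle\le18Lb.\tag{6}$$
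Centering and symmetrizing the variables $|g_i|$ gives
$$\mathbb E\max_j\sum_iu_{ji}|g_i|\le\max_j\|u_j\|_1+2\,\mathbb E\max_j\langle g,u_j\rangle\le37Lb.\tag{7}$$

The function $\mathbb P(\tau=j\mid y,g)$ is jointly log-concave in $(y,g)$. Integrating it over the cube and applying Lemma 1(d) gives
$$\operatorname{Var}(g_i\mid\tau=j)\le1.\tag{8}$$

*Step 2: labels.* Let $D_1,\dots,D_N$ be independent of each other and of $(y,g,\tau)$, with $\mathbb P(D_i=k)=2^{-k-1}$ for $k\ge0$. Define
$$\Lambda_i=1+\lceil g_i^+\rceil+D_i,\qquad x_i=y_i\mathbf 1\{D_i=0\}.$$
By (6), $\mathbb E\langle x,t_\tau\rangle\ge b/16$. The required prior will be the law of $x$ given a suitable value of $\Lambda$.

Put $\Gamma=1+\sqrt{2^{19}L}$, and call $(j,i)$ *bad* if $1+\theta_{ji}^+>\Gamma\Lambda_i$. Set $\bar t_{ji}=t''_{ji}$ for bad pairs and $\bar t_{ji}=t_{ji}$ otherwise. Let
$$J=\{j\in[p]:\ \|t_j-\bar t_j\|_1\le b/256\}.$$
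The vectors $\bar t_j$ and the set $J$ depend only on $\Lambda$, and (ii) holds.

Since $\Lambda_i\ge\max(1,1+g_i)$, a bad pair has $1+\theta_{ji}>\Gamma$ and $1+g_i<(1+\theta_{ji})/\Gamma$. These imply $\theta_{ji}-g_i>\Gamma-1$. By (8) and Chebyshev's inequality,
$$\mathbb E\|t_\tau-\bar t_\tau\|_1\le\frac{Lb}{(\Gamma-1)^2}=2^{-19}b .$$
So $\mathbb P(\tau\notin J\cup\{0\})\le2^{-11}$. Read an empty maximum as $0$. Then (3) and the Cauchy–Schwarz inequality give
$$\mathbb E\max_{j\in J}\langle x,t_j\rangle^+\ge\frac b{16}-\sqrt{2b^2\cdot2^{-11}}=\frac b{32}.$$

Fix a value of $\Lambda$, of positive probability, for which the conditional expectation is at least $b/32$. From now on, $x$ has the corresponding conditional law. Then (iv) holds, and in particular $J$ is nonempty. The $x_i$ remain independent because the triples $(y_i,g_i,D_i)$ are independent. They remain symmetric because $y$ is independent of $(g,D)$.

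*Step 3: a large label makes a coordinate sparse.* Before conditioning, for $k\ge2$,
$$\mathbb P(\Lambda_i=k)\ge\mathbb P(g_i\le0,\ D_i=k-1)=2^{-k-1},\qquad\mathbb P(\Lambda_i=k,\ D_i=0)\le\tfrac14e^{-(k-2)^2/2}.$$
Therefore
$$\mathbb E\big[e^{k^2x_i^2/4}\mid\Lambda_i=k\big]\le1+2^{k-1}e^{k^2/4-(k-2)^2/2},$$
which is bounded in $k$. The case $k=1$ is trivial. By the usual equivalence of sub-Gaussian conditions [23, Section 2.5], (i) holds with $\alpha_i=C_0/\Lambda_i$ for a universal $C_0$.

Finally, (5) gives $|t'_{ji}|/\Lambda_i\le\Gamma u_{ji}$ for every pair that is not bad. For a fresh Gaussian vector $g$, it follows that
$$\sum_i\alpha_i\bar t_{ji}g_i\le C_0\sum_i\frac{t''_{ji}g_i}{\Lambda_i}+C_0\Gamma\sum_iu_{ji}|g_i| .$$
Comparison and (7) prove (iii) with $C_1=C_0L(1+37\Gamma)$. ∎

**Lemma 5 (thinning).** *There is a universal $\rho_0\in(0,1/10]$ with the following property. For every $0<\rho\le\rho_0$, there are a nonempty $S\subseteq[p]$ and priors $\Pi_0,\Pi_1$ on $\{x\in[-1,1]^N:\|x\|_T\le256b\}$ such that*
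$$\max_{j\in S}\langle x,t_j\rangle\le\frac b{128}\quad\Pi_0\text{-a.s.},\qquad\max_{j\in S}\langle x,t_j\rangle\ge\frac b{64}\quad\Pi_1\text{-a.s.},$$
*and the two laws of $Y$ in the sign experiment are within total variation distance $1/4$.*

*Proof.* Take $x,\alpha,J,\bar t$ from Lemma 4, and put $w_j=(\alpha_i\bar t_{ji})_i$. Fix an integer $h\ge4$ with $L^2C_12^{-h/2}\le2^{-10}$. Let $\rho_0=2^{-h-6}$, so that $\eta:=36\rho^2\le2^{-h-6}$.

Define
$$G_1=\Big\{\max_{j\in J}\langle x,t_j\rangle\ge b/64,\ \ \|x\|_T\le256b\Big\}.$$
By (iv), (3) and the Paley–Zygmund inequality, the first condition has probability at least $2^{-13}$. By (3), the second fails with probability at most $2^{-15}$. So $\mathbb P(G_1)\ge2^{-14}$.

Let $j^*(x)$ be the first maximizer of $\langle x,t_j\rangle$ over $J$. For $A\subseteq J$, put $E_A=G_1\cap\{j^*(x)\in A\}$.

*Step 1: a random tree.* Take an admissible sequence $(\mathcal A_k)$ attaining $\gamma_2(w,J)$, which is at most $LC_1b$ by (iii) and Lemma 1(b). We may assume that $\mathcal A_{k_1}$ consists of singletons for some $k_1>h$.

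Put $V_k=1$ for $k\le h$ and $V_k=2^{2^{k-h}}$ for $k>h$. Build a tree of depth $k_1$ in which each vertex at depth $k-1$ has $V_k/V_{k-1}$ children. Mark the root with $J$. Given that a vertex at depth $k-1$ has mark $A$, mark its children independently, choosing the cell $A'\in\mathcal A_k$, $A'\subseteq A$, with probability $\mathbb P(E_{A'})/\mathbb P(E_A)$.

Let $S$ be the union of the marks of the leaves. Let $\Pi_1$ be the average, over the leaves, of the law of $x$ given $E_A$, where $A$ is the mark of the leaf. Under $\Pi_1$, the event $G_1$ holds and $j^*(x)\in S$, as required.

*Step 2: the set $S$ is small.* For every marking, at most $V_{k+h}$ cells of $\mathcal A_{k+h}$ meet $S$. The restrictions of $(\mathcal A_{k+h})_{k\ge0}$ to $S$ therefore form an admissible sequence, and $\gamma_2(w,S)\le2^{-h/2}LC_1b$. By (i) and Lemma 1(b), applied to $z_i=x_i/\alpha_i$,
$$\mathbb E\max_{j\in S}\langle x,\bar t_j\rangle\le b/1024 .$$

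Fix $j_0\in S$. By symmetry, $\langle x,\bar t_{j_0}\rangle\le0$ with probability at least $1/2$. By Markov's inequality, the nonnegative variable $\max_{j\in S}\langle x,\bar t_j-\bar t_{j_0}\rangle$ exceeds $b/256$ with probability at most $1/4$. Hence
$$G_0=\Big\{\max_{j\in S}\langle x,\bar t_j\rangle\le b/256,\ \ \|x\|_T\le256b\Big\}$$
has probability at least $1/8$. Let $\Pi_0$ be the law of $x$ given $G_0$. By (ii), it has the required property.

*Step 3: the conditioning cannot be detected.* Norms and densities in this step refer to the law $P_Y$ of $Y$ under the prior of Lemma 4. Given $E_A$, the observation has density $f_A=\mathbb P(E_A\mid Y)/\mathbb P(E_A)$. Lemma 3 gives
$$\|f_A-1\|_2^2\le\mathbb P(E_A)^{-\eta}-1 .$$

A vertex at depth $k$ has mark $A$ with probability $\mathbb P(E_A)/\mathbb P(G_1)$. For $k\ge h$, Jensen's inequality gives
$$\mathbb E\|f_A-1\|_2^2\le\Big(\frac{|\mathcal A_k|}{\mathbb P(G_1)}\Big)^{\eta}-1\le2^{\eta2^{k+1}}-1\le\frac{2^{2^{k-h-1}}-1}{16}.\tag{9}$$
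The last step uses $z^{1/16}-1\le(z-1)/16$.

Under $\Pi_1$, the density $\bar f$ of $Y$ is the average of the densities of the leaves. Consider two leaves, with marks $A'$ and $A''$, whose deepest common ancestor has mark $A$. Given $A$, the densities $f_{A'}$ and $f_{A''}$ are independent with mean $f_A$. Thus
$$\mathbb E\langle f_{A'}-1,f_{A''}-1\rangle=\mathbb E\|f_A-1\|_2^2 .$$
The fraction of ordered pairs of leaves whose deepest common ancestor is at depth $k$ is at most $1/V_k$, and is zero for $k<h$. By (9),
$$\mathbb E\|\bar f-1\|_2^2\le\frac1{16}\Big(\sqrt2-1+\sum_{k\ge1}\big(2^{-2^{k-1}}-2^{-2^k}\big)\Big)=\frac{\sqrt2-1/2}{16}<\frac1{16}.$$

Fix a marking with $\|\bar f-1\|_2\le1/4$. The law of $Y$ under $\Pi_1$ is then within total variation distance $1/8$ of $P_Y$. The same holds under $\Pi_0$, since Lemma 3 bounds its $\chi^2$ divergence from $P_Y$ by $8^\eta-1<1/16$. The triangle inequality completes the proof. ∎

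**Lemma 6.** *Put $c_0=\rho_0/256$. Fix a structure, $s\ge1$ and $0<\Delta\le c_0B(s)/s$. There are two priors $\Pi^+,\Pi^-$ on laws with this structure, all with the same baseline, such that:*

- *$\|\mu\|_\infty\le2^{18}\Delta$ under both priors;*
- *$\min_j\mu_j\ge\Delta$ under $\Pi^+$, and $\min_j\mu_j\le-\Delta$ under $\Pi^-$;*
- *the two mixture laws of $s$ samples are within total variation distance $1/4$.*

*Proof.* Let $d_{lr}=(z_{lr}^+-z_{lr}^-)/2$ attain $B(s)$, with $z^\pm_{lr}\in K_l$. Let $t_j\in\mathbb R^{Ms}$ list the $j$-th coordinates of the $d_{lr}$, so that $b=B(s)$. Apply Lemma 5 with $\rho=256s\Delta/b\le\rho_0$.

Given $x$, factor $l$ draws $(r,\pm)$ as in the sign experiment and takes the value $z_{lr}^\mp$. Put $o_j=3b/256$ for $j\in S$ and $o_j=257b$ otherwise. Choose the baseline
$$a=\frac\rho s\,o-\frac1{2s}\sum_{l,r}(z_{lr}^++z_{lr}^-).$$
The means are then
$$\mu_j=\frac\rho s\big(o_j-\langle x,t_j\rangle\big).$$

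Let $\Pi^+$ be induced by $\Pi_0$ and $\Pi^-$ by $\Pi_1$. Since $\Delta=\rho b/(256s)$, the first two claims follow from Lemma 5. So does the third, because the $s$ samples are a function of $Y$. ∎

**Proof of Theorem 2.** We prove two bounds, one for each term.

*Claim 1: some instance has regret at least $\min(m,n)/6$.* Every structure allows deterministic harvests. Let a uniformly random channel give $1$ to every node, and let the other channels give $0$. Until it finds the good channel, the policy acts as it would if all channels gave $0$. So it misses that channel in the first $\min(n,\lfloor m/2\rfloor)$ rounds with probability at least $1/2$. This proves the claim, and also the theorem when $n=1$ or $\Psi_n=0$.

*Claim 2: if $n\ge2$ and $\Psi_n>0$, some instance has regret at least $n\Delta/12$, where*
$$\Delta=\min\{c_0\Psi_n/(2n),\ 2^{-19}\}.$$

Let $(n_i)$ attain $\Psi_n$, and put $\omega_i=nB_i(n_i)/\Psi_n$. These numbers sum to $n$. Call channel $i$ *heavy* if $\omega_i>n_i/2$. The heavy $\omega_i$ sum to at least $n/2$.

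For a heavy channel, $n_i\ge1$. Thus $s_i=\lfloor2\omega_i\rfloor\ge\max(n_i,\omega_i)$, and
$$\frac{B_i(s_i)}{s_i}\ge\frac{B_i(n_i)}{2\omega_i}=\frac{\Psi_n}{2n}.$$
Lemma 6 therefore supplies priors $\Pi_i^\pm$ for $s_i$ samples and separation $\Delta$. Add $1/2$ to every coordinate of their baselines, so that all means lie in $[0,1]$.

Put $k_i=\min(s_i,\lfloor n/2\rfloor)$ for heavy channels and $k_i=0$ for the others. Then $\sum_ik_i\ge\lfloor n/2\rfloor\ge n/3$. Let $i_0$ minimize $k_i$, and let $H$ be the set of heavy channels other than $i_0$. Since $m\ge2$, we have $\sum_{i\in H}k_i\ge n/6$.

Let channel $i_0$ give exactly $1/2$ to every node. Draw the laws of the channels $i\in H$ independently from $\Pi_i^-$. Let all remaining channels give $0$. There are two cases.

- Suppose $\mathbb P(T_i(n)>k_i)\ge1/2$ for all $i\in H$. These channels have gaps of at least $\Delta$, so the average regret is at least $n\Delta/12$.
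- Otherwise $\mathbb P(T_i(n)\le k_i)>1/2$ for some $i\in H$. This event depends on channel $i$ only through its first $k_i\le s_i$ samples. If we replace $\Pi_i^-$ by $\Pi_i^+$, it still has probability at least $1/4$. Every other channel now has a gap of at least $\Delta$, so the average regret is at least $(n-k_i)\Delta/4\ge n\Delta/8$.

This proves Claim 2. The larger of the two bounds is at least $c\min\{n,m+\Psi_n\}$. ∎

**Proof of Theorem 3.** The upper bounds follow from the estimator $\hat v=\min_j\bar X_j$ and Lemma 2(c). For the lower bound, assume $B(s)>0$ and apply Lemma 6 with $\Delta=c_0B(s)/s$. The Bayes risks of any estimator under the two priors sum to at least
$$\Delta\big(\mathbb P^+(\hat v\le0)+\mathbb P^-(\hat v>0)\big)\ge3\Delta/4 .$$
Hence its worst-case risk is at least $3\Delta/8$. ∎

**Proof of Theorem 4.** Let $t_1,\dots,t_p\in\mathbb R^s$ be the functions in $\mathcal F$. We may assume $b>0$. Apply Lemma 5 with $M=1$ and $\rho=\rho_0$, and let $\mathcal F'=\{t_j:j\in S\}$.

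The sign experiment consists of $s$ examples with $\mathbb E[y\mid r]=\rho_0x_r$. The quantity to be estimated is therefore
$$\frac{\rho_0}s\max_{j\in S}\langle x,t_j\rangle .$$
Its values under the two priors are separated by $\rho_0b/(128s)$. The testing argument of Theorem 3, applied at the midpoint of this gap, gives an error of at least $3\rho_0b/(2048s)$. ∎
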